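# Entangled Weights at Infinity: Robust Identification of Residual Networks of Any Depth from Nearly Minimal Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that sigmoidal networks with skip connections can be identified completely and stably in time polynomial in their size, whatever their depth and widths. The guarantee holds for every network that satisfies explicit nondegeneracy conditions, and a small random perturbation of a residual network enforces these conditions. From queries with inverse-polynomial adversarial noise, the algorithm returns the architecture, the weights and the shifts. For tanh the error is nearly linear in the noise. For residual networks with separated weights, the number of queries exceeds the number of parameters by at most a squared logarithmic factor, and for boundedly many outputs this is optimal up to that factor.

The result also covers ordinary feedforward networks with activation $\tanh t+\alpha t$, $\alpha\ne0$. We extend it to independent Gaussian samples and to normalized residual networks with ReLU activation. The method needs skip paths and inputs of polynomially large norm. We show that without either one, exponentially many samples are necessary.

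## 1 Introduction

A neural network is specified by finitely many numbers, but an observer sees only its inputs and outputs. The identification problem asks for these numbers, and for the architecture, given finitely many observations. It underlies the interpretation and compression of trained models, and it decides whether a model can be copied through its interface. Our main example is the residual network [18]

$$
x_0=x\in\mathbb R^D,\qquad x_\ell=x_{\ell-1}+\sum_{j\in I_\ell}u_j\,\sigma(\langle w_j,x_{\ell-1}\rangle+\tau_j),\qquad f(x)=Bx_L+b\in\mathbb R^p. \tag{1}
$$

Here $\sigma$ is a sigmoid such as $\tanh$, and the layers $I_1,\dots,I_L$ partition a set of $m$ neurons. The network has $P=m(2D+1)+p(D+1)$ parameters.

### 1.1 Fundamental issues of depth

An inner neuron is reached only through the layers before it and observed only through the layers after it. A method that removes one layer at a time passes its errors to the next step, and a constant loss per layer is already exponential in $L$. A neuron may also change state only on an exponentially small part of the input space, where no sample finds it.

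### 1.2 Scope of the paper: robust identification at any depth

Fiedler, Fornasier, Klock and Rauchensteiner [12] set the goal of identifying a deep network uniquely and stably from about as many samples as it has parameters. Following them, we ask for a procedure that

1. returns the architecture and all parameters, up to the symmetries of the network;
2. amplifies noise by at most a polynomial factor;
3. runs in polynomial time;
4. uses close to $P$ samples.

We require that no exponent depend on the depth.

### 1.3 State of the art

Uniqueness of the parameters, given the whole function, was proved for shallow networks in [25, 1] and for deep networks in [11, 27]. For analytic activations, $2P+1$ generic samples determine the function [24], and stable sampling of tanh networks is studied in [16]. These are not algorithmic results.

Shallow smooth networks can be identified efficiently from derivative or moment tensors [19, 13]. For deeper networks, [14, 12] introduced *entangled weights*, which are the gradients of the preactivations at a base point. Under learnability and incoherence conditions, [12] approximates them from $O(D^2m)$ samples. It assigns them to layers by a heuristic for $L\le3$, and fits scalings and shifts by gradient descent without a guarantee. The architecture, the assignment at larger depth, and the final fit are left as open problems.

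For ReLU networks, provably polynomial query algorithms exist for one hidden layer [21, 9] and, under additional assumptions, for two [10]. Extraction methods for deeper networks [23, 8, 7], including smooth ones [2], rest on heuristic assumptions about which neurons can be observed. Tang, Chen, Ding and Fang [26] recover input-convex polynomial networks of depth $L$ from $D^{L^2+O(L)}$ queries. Exponential lower bounds for uniform approximation from samples appear in [5, 15]. We know of no earlier worst-case identification guarantee for a standard deep architecture in which both the time and the noise amplification are polynomial in the depth.

### 1.4 Contributions of this paper

In (1), the preactivation of neuron $j$ differs from $\langle w_j,x\rangle$ by a polynomially bounded amount, however deep the neuron lies. Far from the origin, the neuron is therefore saturated outside a thin slab around $w_j^\perp$. At a typical point of this slab it is the only unsaturated neuron, and the skip connections carry its value to the output unchanged. So every neuron can be measured directly. Its slab is displaced where it crosses the slab of an earlier neuron, and the displacement reveals the connection between the two.

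This leads to the following results.

- Theorem 5 achieves goals 1–3 for all regular networks with skip connections, and goal 4 for layered residual networks with separated weights. It applies to small random perturbations of arbitrary residual networks (Corollary 6). It also applies to the feedforward architecture of [12] with a leaky sigmoid, without a pyramidal shape (Corollary 7).
- Theorem 11 replaces queries by independent Gaussian samples of large variance.
- Theorem 13 treats normalized residual networks with ReLU activation.
- Propositions 14 and 15 show that skip paths and large inputs are necessary, and that the number of queries is nearly minimal.

Feedforward networks with pure tanh activation are not covered. By Proposition 14, no comparable worst-case guarantee holds for them.

Several ingredients have precedents. Locating hyperplanes by bisection goes back to Baum [4]. Saturation at large inputs is used in [25, 1, 14, 2]. Rolnick and Kording [23] infer the order of ReLU neurons from the intersections of their boundaries. The new point is that skip connections around bounded branches expose all neurons and all pairs of neurons at once, so that no error passes from layer to layer.

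### 1.5 Organization of the paper

Section 2 introduces the networks and Section 3 the reconstruction pipeline, which Section 4 analyzes. Sections 5 and 6 contain the two extensions, and Section 7 the lower bounds. Section 8 concludes.

### 1.6 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $s_{\min}$ for the smallest singular value of a list of columns. The standard basis vectors are $e_k$, and $\Pi_u$ is the orthogonal projection onto $u^\perp$. The symbol $O(\cdot)$ hides absolute constants.

A query at $x$ returns $\tilde f(x)$ with $\|\tilde f(x)-f(x)\|\le\eta$. The error may be adversarial. Time counts arithmetic operations, Gaussian draws, and evaluations of elementary functions and of $\sigma^{-1}$.

We often use that a Gaussian variable with any mean and standard deviation $s$ lies in $[-t,t]$ with probability at most $t/s$.

## 2 Networks with skip connections and entangled weights at infinity

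A *sigmoid* is an odd, nondecreasing, 1-Lipschitz function $\sigma$ with limit $1$ at $+\infty$, such that $\sigma(t)-\sigma(s)\ge(t-s)/4$ for $-1\le s\le t\le1$. Examples are tanh, hard tanh, softsign, and rescaled erf and arctan. We write $\sigma^{-1}$ for the inverse of its restriction to $[-1,1]$.

**Definition 1.** A *network with skip connections* is given by

$$
z_j(x)=\langle v_j,x\rangle+\tau_j+\sum_{i=1}^m c_{ji}\,\sigma(z_i(x)),\qquad f(x)=b+Bx+\sum_{j=1}^m a_j\,\sigma(z_j(x)), \tag{2}
$$

where the directed graph of the nonzero *couplings* $c_{ji}$ is acyclic. Two networks are *equivalent* if they differ by relabelling neurons and by changing the signs of some $z_j$.

**Proposition 2.** *The following networks have the form (2).*

(a) *The residual network (1). Here $v_j=w_j$ and $a_j=Bu_j$. The coupling $c_{ji}$ equals $\langle w_j,u_i\rangle$ if $i$ lies in an earlier layer than $j$, and vanishes otherwise.*

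(b) *The leaky feedforward network*

$$
y^{[0]}=x,\qquad y^{[\ell]}=g(W_\ell^\top y^{[\ell-1]}+t_\ell),\qquad f=y^{[L]},\qquad g(t)=\sigma(t)+\alpha t.
$$

*The $v_j$ of layer $\ell$ are the columns of $\alpha^{\ell-1}W_1\cdots W_\ell$. For $i$ in layer $k$ and $j$ in layer $\ell>k$, we have $c_{ji}=(\alpha^{\ell-k-1}W_{k+1}\cdots W_\ell)_{ij}$. The $a_i$ of layer $k$ are the rows of $\alpha^{L-k}W_{k+1}\cdots W_L$. The shifts satisfy $\tau^{[\ell]}=t_\ell+\alpha W_\ell^\top\tau^{[\ell-1]}$, with $\tau^{[0]}=0$.*

*Proof.* For (a), substitute $x_{\ell-1}=x+\sum_{k<\ell}\sum_{i\in I_k}u_i\sigma(z_i)$. For (b), iterate $z^{[\ell]}=\alpha W_\ell^\top z^{[\ell-1]}+W_\ell^\top\sigma(z^{[\ell-1]})+t_\ell$ and use $f=\alpha z^{[L]}+\sigma(z^{[L]})$. ∎

For tanh, the entangled weight $\nabla z_j(x)$ of [12] converges to $v_j$ along almost every ray. We therefore call $v_j$ the *entangled weight at infinity*.

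**Definition 3.** A network (2) is *$K$-regular* if

- **(R1)** $\|v_j\|,|\tau_j|,|c_{ji}|,\|a_j\|,\|B\|,\|b\|\le K$;
- **(R2)** $\|a_j\|\ge1/K$ for all $j$;
- **(R3)** the $v_j$ of any one, two or three distinct neurons have $s_{\min}\ge1/K$.

It is *$\delta$-separated* if $\sin\angle(v_i,v_j)\ge\delta$ for all $i\ne j$. We also call it $1$-separated if $\|\sum_j s_ja_j\|\ge1/K$ for every nonzero $s\in\{-1,0,1\}^m$.

It is *layered* if its neurons are partitioned into layers such that $|c_{ji}|\ge1/K$ when $i$ lies in an earlier layer than $j$, and $c_{ji}=0$ otherwise.

Every $K$-regular network is $K^{-2}$-separated, so we always take $K^{-2}\le\delta\le1$. Regularity permits $m\gg D$, and it permits a Lipschitz constant exponential in the depth.

Fix $T\ge1$ with $\sigma(T)\ge1-\eta$. For tanh, $T=1+\log(1/\eta)$ suffices. Set

$$
M=\max\{1000,m,D,p,K\},\qquad H=M^2+T,\qquad R=M^{14}H,\qquad \Lambda=\log(MT),
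$$

and

$$
s_i(x)=\operatorname{sign}\langle v_i,x\rangle,\qquad \theta_j(x)=\tau_j+\sum_i c_{ji}s_i(x).
$$

We call neuron $i$ *saturated* at $x$ if $|\langle v_i,x\rangle|\ge H$.

**Lemma 4.** *Assume (R1). If all neurons are saturated at $x$, then*

$$
\Big\|f(x)-b-Bx-\sum_ia_is_i(x)\Big\|\le M^2\eta .
$$

*If all neurons other than $j$ are saturated at $x$, then*

$$
\Big\|f(x)-b-Bx-\sum_{i\ne j}a_is_i(x)-a_j\,\sigma\big(\langle v_j,x\rangle+\theta_j(x)\big)\Big\|\le2M^3\eta .
$$

*Proof.* Since $|\sigma|\le1$, we always have $|z_i(x)-\langle v_i,x\rangle|\le mK\le M^2$. A saturated neuron therefore satisfies $s_iz_i\ge T$, so $|\sigma(z_i)-s_i|\le\eta$. This gives the first bound. In the second case it also gives $|z_j-\langle v_j,x\rangle-\theta_j|\le M^2\eta$, and $\sigma$ is 1-Lipschitz. ∎

A point is *clear* if $|\langle v_i,x\rangle|\ge2H$ for all $i$. A segment *isolates* $j$ if its endpoints are clear and their sign vectors differ exactly in position $j$. Within distance 1 of such a segment, all other neurons are saturated and have constant sign.

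## 3 Reconstruction pipeline

The pipeline is given $\sigma$, $\eta$, $\delta$ and upper bounds for $m$ and $K$. Its four steps play the roles of the corresponding steps in [12].

### 3.1 Building the context

Choose powers of two $n_f\in[M^8,2M^8)$ and $n_c\in[16m/\delta,32m/\delta)$. A *random polygon* has the vertices

$$
x^{(k)}=R\big(\xi\cos(\pi k/n_f)+\xi'\sin(\pi k/n_f)\big),\qquad k=0,\dots,n_f,
$$

where $\xi,\xi'$ are independent standard Gaussian vectors. Vertices are computed only when they are queried. Draw $\lceil3\log_2M\rceil$ independent polygons. At the first vertex of the first polygon, set

$$
\hat Be_k=\tilde f(x^{(0)}+e_k)-\tilde f(x^{(0)}),
$$

and from then on work with $F(x)=\tilde f(x)-\hat Bx$.

Call an arc of a polygon *visible* if the values of $F$ at its ends differ by at least $1/K$. Cut each polygon into $n_c$ arcs with equally many edges. Halve the visible arcs recursively, and collect the visible edges that are reached.

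### 3.2 Weight recovery

A *probe* of a segment $[x^-,x^+]$ forms

$$
\hat a=\frac{F(x^+)-F(x^-)}2,\qquad \hat\mu=\frac{F(x^+)+F(x^-)}2,\qquad \hat h(x)=\frac{\langle F(x)-\hat\mu,\hat a\rangle}{\|\hat a\|^2},\qquad \hat z=\sigma^{-1}\circ\hat h .
$$

It bisects the segment according to the sign of $\hat h$ until it finds a point $x^\circ$ with $|\hat h(x^\circ)|\le1/10$.

Go through the collected edges. Skip an edge if $\langle\hat v_j,\cdot\rangle$ changes sign on it for a neuron $j$ found earlier. Otherwise create a new neuron $j$, probe the edge, and set

$$
\hat a_j=\hat a,\qquad \langle\hat v_j,e_k\rangle=4K\Big(\hat z\big(x^\circ+\tfrac{e_k}{4K}\big)-\hat z(x^\circ)\Big).
$$

This probe, and every later probe of neuron $j$, also returns the offset $\hat\theta=\hat z(x^\circ)-\langle\hat v_j,x^\circ\rangle$.

### 3.3 Weight assignment

To measure $c_{ji}$, let $d_i,d_j$ be the basis of $\operatorname{span}\{\hat v_i,\hat v_j\}$ dual to $\hat v_i,\hat v_j$. Project a fresh $N(0,R^2\mathrm{Id})$ vector onto the orthogonal complement of this span, and call the result $y$. Probe the two segments

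$$
[\,y\pm3Hd_i-3Hd_j,\ \ y\pm3Hd_i+3Hd_j\,]. \tag{3}
$$

With their offsets $\hat\theta^\pm$, set $\hat c_{ji}=(\hat\theta^+-\hat\theta^-)/2$.

For a general network, measure all couplings. Set to zero those that do not exceed the a priori error bound from Section 4.1.

For a layered network, compare two neurons by testing $|\hat c_{ji}|$ and $|\hat c_{ij}|$ against $1/(2K)$. Merge sort then produces the layers. In the two cases of Proposition 2, only some of the remaining couplings need to be measured, as explained in Section 4.1.

### 3.4 Network completion

Let $\hat\theta_j$ be the offset from the first probe of neuron $j$, and let $x^+$ be an endpoint of the probed edge. Set

$$
\hat\tau_j=\hat\theta_j-\sum_i\hat c_{ji}\operatorname{sign}\langle\hat v_i,x^+\rangle,\qquad \hat b=F(x^{(0)})-\sum_i\hat a_i\operatorname{sign}\langle\hat v_i,x^{(0)}\rangle .
$$

## 4 Guarantees about network identification

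**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $f$ be $K$-regular and $\delta$-separated, of any depth, and suppose that*

$$
\varepsilon:=(MT)^C\eta\le1 .
$$

*With probability at least $1-1/M$, the pipeline finds all neurons and returns every parameter in (2) with error at most $\varepsilon$, up to equivalence. It runs in time polynomial in $m,D,p,1/\delta$ and $\Lambda$. It makes*

$$
N=O\big(mD+m\Lambda/\delta+m\Lambda^2+Q\Lambda\big)
$$

*queries of norm at most $M^{18}T$, where $Q=m^2$.*

*If $f$ is layered, the pipeline also returns the depth and the layer of every neuron. In this case the following refinements hold.*

(a) *For a residual network with $\|u_j\|\le K$, one may take $Q=mD$, and the output is a residual network. If $s_{\min}(B)\ge1/K$, the $u_j$ are also recovered within $\varepsilon$.*

(b) *For a leaky feedforward network with known $|\alpha|\le K$, one may take for $Q$ the number of weights. All $W_\ell$ and $t_\ell$ are recovered within $\varepsilon$.*

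In case (a) with $\delta\ge1/D$, the count is $N=O(P\Lambda^2)$. Independent centered noise of bounded variance can be reduced to level $\eta$ by repeating each query, at a cost polynomial in $M$ and $1/\eta$.

The theorem also gives global stability. If two $K$-regular networks differ by at most $\eta$ on the ball of radius $M^{18}T$, they share an admissible oracle. Their parameters therefore agree within $2\varepsilon$, up to equivalence.

**Corollary 6.** *Take any tanh network (1) with $D\ge3$, all parameters bounded in norm by $K_0$, and $\|B\|\ge1/K_0$. Add independent $N(0,\varrho^2)$ variables, $\varrho\le1$, to the entries of all $w_j$ and $u_j$. With probability at least $0.99$, Theorem 5(a) applies with $K=\operatorname{poly}(m,D,K_0,1/\varrho)$. The perturbed network is thus identified in polynomial time at inverse-polynomial noise.*

*Proof.* The upper bounds follow from Gaussian tails. Consider the distance of $w_k$ from the span of at most two other weights, the norm $\|Bu_j\|$, and the ratio $|\langle w_j,u_i\rangle|/\|w_j\|$. After conditioning on the other vectors, each dominates the modulus of a Gaussian variable with standard deviation at least $\varrho/K_0$. A union bound over $O(m^3)$ events makes all of them at least inverse-polynomial. Finally, $s_{\min}$ of $n$ vectors is at least $n^{-1/2}$ times the least distance of one of them from the span of the others. ∎

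The next corollary concerns the activation $\tanh t+\alpha t$, which is suggested in [20].

**Corollary 7.** *Consider a leaky tanh feedforward network of depth at most $L$. Let its weights, its shifts and the known slope $\alpha\ne0$ be multiples of $2^{-\nu}$ of modulus at most $2^\nu$. Suppose that*

- *any at most three $v_j$ are linearly independent;*
- *all couplings from an earlier to a later layer are nonzero;*
- *no nonempty signed sum of distinct $a_j$ vanishes.*

*Then with probability at least $0.99$ the network is recovered exactly, up to equivalence, in time $\operatorname{poly}(m,D,\nu)$. The answers need only $O(L(\nu+\log mD))$ correct bits. If $D$ and all hidden widths are at least 3, the three conditions hold outside a proper algebraic set of weights.*

*Proof.* The parameters in Proposition 2(b) are multiples of $2^{-2\nu L}$, and their norms are at most $2^{O(L(\nu+\log mD))}$. Hence nonzero couplings, signed sums and Gram determinants of at most three $v_j$ are at least $2^{-12\nu L}$. Theorem 5(b) applies with $\delta=1$ and $\log K=O(L(\nu+\log mD))$. Take $\varepsilon<2^{-\nu-1}$ and round.

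It remains to show that none of the conditions fails identically. The $v_j$ of one layer can be prescribed freely in the span of those of the previous layer. So all $v_j$ can be put in general position in one three-dimensional space. The couplings are nonzero polynomials in the weights. In a signed sum of the $a_j$, different layers contribute nonzero homogeneous polynomials of different degrees. ∎

### 4.1 Proof of Theorem 5

We show that every probed segment isolates one neuron, and that a probe of such a segment is accurate.

Call a quantity *negligible* if its norm is at most $(MT)^c\eta$ for an absolute constant $c$. Only finitely many values of $c$ occur, and we choose $C$ last. Negligible quantities are then smaller than $\varepsilon$, and smaller than each fixed inverse power of $MT$ with which we compare them.

**Lemma 8.** *With probability at least $1-M^{-3}$, a random polygon has the following properties: its vertices are clear and have norm at most $2MR$, every neuron changes sign exactly once along it, and no two neurons change sign on the same edge.*

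*If all sines of angles between the $v_j$ are at least $\delta$, then with probability at least $1/2$ a given neuron is the only one to change sign on its arc among the $n_c$ initial arcs.*

*Proof.* The vector $G_j=(\langle v_j,\xi\rangle,\langle v_j,\xi'\rangle)/\|v_j\|$ is standard Gaussian in $\mathbb R^2$. Neuron $j$ changes sign at the unique $t_j\in[0,\pi)$ with $(\cos t_j,\sin t_j)\perp G_j$.

Let $\varphi=\angle(v_i,v_j)$. The components of $G_i$ along and across $G_j$ are $Y=\|G_j\|\cos\varphi+\zeta_1\sin\varphi$ and $\zeta_2\sin\varphi$, where $\zeta_1,\zeta_2$ are standard Gaussians, independent of each other and of $G_j$. Since $\mathbb EY^2\le2$, for $\gamma\le1/2$ we get

$$
\mathbb P(|t_i-t_j|\le\gamma)\le\mathbb P\big(|\zeta_2|\sin\varphi\le|Y|\tan\gamma\big)\le\frac{2\gamma}{\sin\varphi}. \tag{4}
$$

Take $\gamma=\pi/n_f$ and use $\sin\varphi\ge M^{-2}$. Two neurons then share an edge with probability at most $\pi M^{-4}$. Some vertex fails to be clear with probability at most $m(n_f+1)\cdot2HK/R\le6M^{-4}$. Each of $\|\xi\|,\|\xi'\|$ exceeds $M$ with probability at most $M^{-5}$. This proves the first claim.

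For the second claim, sum (4) over $i\ne j$ with $\gamma=\pi/n_c$. The sum is at most $2\pi/16<1/2$. ∎

**Lemma 9.** *Let $\hat B-B$ be negligible. Let $[x^-,x^+]$ lie in the ball of radius $2MR$ and isolate $j$, with $s_j(x^+)=1$. Then the probe stops after $O(\Lambda)$ queries, and the errors*

$$
\hat a-a_j\qquad\text{and}\qquad \hat z(x)-\langle v_j,x\rangle-\theta_j(x^+),\quad \|x-x^\circ\|\le\tfrac1{4K},
$$

*are negligible.*

*Proof.* Put $z(x)=\langle v_j,x\rangle+\theta_j(x^+)$ and $\mu=b+\sum_{i\ne j}a_is_i(x^+)$. By Lemma 4, up to negligible errors, $F(x^\pm)=\mu\pm a_j$, and $F=\mu+a_j\sigma(z)$ within distance 1 of the segment. By (R2), $\hat h-\sigma(z)$ is negligible there.

As long as $|\hat h|>1/10$, the sign of $\hat h$ is that of $z$, so the bisection keeps the zero of $z$ in its bracket. On a bracket of length $1/(20K)$ we have $|z|\le1/20$, and the bisection stops. This takes $O(\Lambda)$ steps.

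At the stopping point, $|\sigma(z)|<1/8\le\sigma(1/2)$. Hence $|z|\le3/4$ within distance $1/(4K)$ of $x^\circ$. There $\hat h$ lies in $\sigma([-1,1])$, on which $\sigma^{-1}$ is 4-Lipschitz. ∎

**Lemma 10.** *Let $\hat v_i-v_i$ and $\hat v_j-v_j$ be negligible. With probability at least $1-M^{-4}$ over $y$, the four endpoints in (3) are clear and have norm at most $2MR$. At these points $s_i$ and $s_j$ are the signs in front of $d_i$ and $d_j$, and all other signs agree.*

*Proof.* By (R3), $\|d_i\|,\|d_j\|\le2K$. Except with probability $M^{-5}$, we have $\|y\|\le MR$. At the four points, $\langle v_i,\cdot\rangle$ and $\langle v_j,\cdot\rangle$ then equal $\pm3H$ up to negligible errors.

For $k\ne i,j$, condition (R3) puts $v_k$ at distance at least $1/(2K)$ from $\operatorname{span}\{\hat v_i,\hat v_j\}$. Thus $|\langle v_k,y\rangle|\ge14HK^2$, except with probability $28HK^3/R\le28M^{-11}$. Moving from $y$ to an endpoint changes $\langle v_k,\cdot\rangle$ by at most $12HK^2$. A union bound over $k$ finishes the proof. ∎

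*Proof of Theorem 5.* Except with probability $M^{-2}$, all polygons satisfy the first claim of Lemma 8. Then $x^{(0)}$ is clear, and Lemma 4 shows that $\hat B-B$ is negligible.

**Neurons.** Up to a negligible error, the increment of $F$ over an arc is twice a signed sum of the $a_j$ of the neurons that change sign on it. An arc without a sign change is therefore not visible. So every collected edge isolates a neuron, and each level of the recursion has at most $m$ visible arcs per polygon.

An arc with exactly one sign change is visible by (R2). If the angles are separated, Lemma 8 shows that each neuron is alone on an initial arc of some polygon, except with total probability $mM^{-3}$. Under the alternative condition in Definition 3, every arc with a sign change is visible. In both cases the search reaches every neuron. It uses $O(m\Lambda/\delta+m\Lambda^2)$ queries.

Passing to an equivalent network, we may assume that each neuron goes from negative to positive along the edge on which it is first found. By Lemma 9, the errors in $\hat a_j$, $\hat v_j$ and $\hat\theta_j$ are negligible. In particular, $\hat v_j$ gives the correct sign at every clear point of norm at most $2MR$. An edge is thus skipped exactly when its neuron is already known. This step uses $O(mD+m\Lambda)$ queries.

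**Couplings and completion.** Lemma 10 holds for all of the at most $m^2$ measured pairs, except with probability $M^{-2}$. The segments (3) then isolate $j$, and their true offsets differ by exactly $2c_{ji}$. By Lemma 9, each measured coupling costs $O(\Lambda)$ queries and has negligible error. Thresholding at this error bound leaves a subgraph of the true acyclic graph and at most doubles the error.

In a layered network all comparisons are correct, and sorting costs $O(m\Lambda^2)$ queries. The formulas of Section 3.4 add $O(m)$ negligible errors. This proves the general statement.

**Residual networks.** For each $\ell$, select a set $S_\ell$ of at most $D$ neurons from the layers after $\ell$, such that every neuron $j$ of those layers satisfies

$$
\hat v_j=\sum_{k\in S_\ell}\lambda_{jk}\hat v_k,\qquad |\lambda_{jk}|\le2 .
$$

Every finite set of vectors in $\mathbb R^D$ has such a subset, an approximate barycentric spanner, and it can be computed in polynomial time [3]. The difference $v_j-\sum_k\lambda_{jk}v_k$ is negligible. For $i\in I_\ell$ we have $c_{ji}=\langle v_j,u_i\rangle$, so $c_{ji}-\sum_k\lambda_{jk}c_{ki}$ is negligible too. It therefore suffices to measure $c_{ki}$ for $k\in S_\ell$, which gives $Q=mD$.

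Let $\hat u_i$ minimize

$$
\|\hat Bu-\hat a_i\|^2+\sum_{j\text{ in later layers}}(\langle\hat v_j,u\rangle-\hat c_{ji})^2+\eta^2\|u\|^2 .
$$

Comparison with $u=u_i$ shows that the residuals are negligible and that $\|\hat u_i\|\le(MT)^{O(1)}$. The $\hat u_i$ thus define a residual network with the required parameters. Moreover, $B(\hat u_i-u_i)$ is negligible. This proves (a).

**Feedforward networks.** The first-layer $v_j$ form $W_1$. Measure only the matrix $A$ of couplings between consecutive layers, whose entries are those of $W_2,\dots,W_L$. The full coupling matrix is $\mathbf C=A(\mathrm{Id}-\alpha A)^{-1}$, and

$$
\|(\mathrm{Id}-\alpha A)^{-1}\|=\|\mathrm{Id}+\alpha\mathbf C\|\le2M^3 .
$$

By the resolvent identity, a negligible error in $A$ gives a negligible error in $\mathbf C$. Completion yields the $\tau^{[\ell]}$, and then $t_\ell=\tau^{[\ell]}-\alpha W_\ell^\top\tau^{[\ell-1]}$. The order and signs of the output neurons are read from their $a_j$, which are signed basis vectors. This proves (b). ∎

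## 5 Identification from random samples

For incoherent weights, the inputs need not be chosen. Write $\bar v_j=v_j/\|v_j\|$.

**Theorem 11.** *There are absolute constants $C_0,C_1,C$ with the following property. Let $f$ be $K$-regular, with $D\ge2$ and known $m$, and suppose that*

$$
s_{\min}\big(\bar v_1^{\otimes k},\dots,\bar v_m^{\otimes k}\big)\ge1/K \tag{5}
$$

*for some $k\ge1$. Enlarge $M$ so that $M\ge D^k$, put $R_*=M^{C_0}H$, and suppose that $\varepsilon=(MT)^C\eta\le1$. From $(MT)^{C_1}$ independent inputs $x\sim N(0,R_*^2\mathrm{Id})$, labelled with error at most $\eta$, all parameters in (2) can be computed within $\varepsilon$, up to equivalence. The algorithm takes time $(MT)^{O(1)}$ and succeeds with probability at least $0.9$.*

By Gershgorin's theorem, (5) holds for $K\ge2$ whenever $m\max_{i\ne j}|\langle\bar v_i,\bar v_j\rangle|^k\le1/2$. For polynomially many neurons with coherence $D^{-\Omega(1)}$, a constant $k$ suffices, at any depth.

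We first find the directions $\bar v_j$ by the moment method of [19]. Everything else is then a linear regression, and the next lemma shows that these regressions are well conditioned.

Put $\mu=M^{-10}$ and assume $C_0\ge14$. Let $Z_0$ be the set of $x$ with $\|x\|\le MR_*$ and $|\langle\bar v_i,x\rangle|\ge\mu R_*$ for all $i$. For $j\ge1$, define $Z_j$ in the same way, but replace the condition for $i=j$ by $|\langle v_j,x\rangle+\theta_j(x)|\le1/20$.

**Lemma 12.** *There is $\kappa=(MR_*)^{-O(1)}$ such that, for every $j\in\{0,\dots,m\}$ and every function*

$$
\psi(x)=\psi_0+\langle\omega,x\rangle+\sum_{i\ne j}\psi_is_i(x)\qquad\text{with}\qquad\max\{|\psi_0|,\|\omega\|,\max_i|\psi_i|\}=1,
$$

*we have $\mathbb P(x\in Z_j,\ |\psi(x)|\ge\kappa)\ge\kappa$.*

*Proof.* Let $E=\mathbb R^D$ if $j=0$, and $E=v_j^\perp$ otherwise. Let $y$ and $\omega'$ be the projections of $x$ and $\omega$ onto $E$. By (R3), the projection of each $\bar v_i$, $i\ne j$, has distance at least $M^{-2}$ from the origin and from the line spanned by any other such projection. Put $\beta=1/(M^3R_*)$ and

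$$
Y=\{y\in E:\ \|y\|\le MR_*/2,\ \ |\langle\bar v_i,y\rangle|\ge2\mu R_*\text{ for all }i\ne j\}.
$$

Then $\mathbb P(y\in Y)\ge1/2$. We claim that if $\max\{|\psi_0|,\|\omega'\|,\max_i|\psi_i|\}\ge1/2$, then

$$
\mathbb P(y\in Y,\ |\psi(y)|\ge\beta)\ge\mu/8. \tag{6}
$$

First suppose that $\|\omega'\|\ge2\beta$. With probability at least $1/2$, both $y$ and $y'=y+\omega'/\|\omega'\|$ lie in $Y$ and have the same signs. One of them then satisfies $|\psi|\ge\beta$. Their laws are within $1/R_*$ in total variation, so (6) follows. In the remaining cases, $|\langle\omega',y\rangle|\le M^{-2}$ on $Y$.

Next suppose that some $|\psi_i|\ge1/(8m)$ with $i\geq1$. Condition on $2\mu R_*\le|\langle\bar v_i,y\rangle|\le3\mu R_*$, an event of probability at least $\mu/2$. Let $y'$ be the mirror image of $y$ in the hyperplane $E\cap v_i^\perp$ of $E$. It has the same conditional law as $y$. Their midpoint $y_0$ is within $3\mu M^2R_*$ of both. Except with probability $5m\mu M^4$, we have $|\langle\bar v_l,y_0\rangle|\ge5\mu M^2R_*$ for all $l\ne i,j$. So with probability at least $1/2$, both points lie in $Y$ and their signs differ only in position $i$. Then $|\psi(y)-\psi(y')|\ge1/(4m)-2M^{-2}\ge2\beta$, which gives (6).

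Otherwise $|\psi_0|\ge1/2$, and $|\psi|\ge1/4$ on all of $Y$. This proves (6), and with it the lemma for $j=0$.

For $j\ge1$, write $x=y+t\bar v_j$, where $t\sim N(0,R_*^2)$ is independent of $y$. For $y\in Y$, the condition $|t\|v_j\|+\theta_j(y)|\le1/20$ defines an interval $J\subset[-2M^3,2M^3]$ of length at least $1/(10M)$. On $J$, the density of $t$ is at least $1/(3R_*)$, the point $x$ lies in $Z_j$, and

$$
\psi(x)=\psi(y)+t\langle\omega,\bar v_j\rangle .
$$

If $|\langle\omega,\bar v_j\rangle|\le\beta/(4M^3)$, then (6) applies and $|\psi(x)|\ge|\psi(y)|-\beta/2$. Otherwise $|\psi(x)|\ge\beta/(160M^4)$ on half of $J$. In both cases the lemma follows. ∎

*Proof of Theorem 11.* Put $r=2k+1$, and let $\mathcal H_r$ be the normalized Hermite tensor of order $r$. It is orthogonal to affine functions. The $r$-th normalized Hermite coefficient of the sign function satisfies

$$
\lambda_r^2=\frac2{\pi r}\binom{2k}{k}4^{-k}\ge\frac1{4r^2}.
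$$

Each neuron is unsaturated with probability at most $HK/R_*\le M^{1-C_0}$. Bessel's inequality therefore gives

$$
\Big\|\mathbb E\big[f(x)\otimes\mathcal H_r(x/R_*)\big]-\lambda_r\sum_ja_j\otimes\bar v_j^{\otimes r}\Big\|_F\le M^2\big(\eta+2M^{(1-C_0)/2}\big).
$$

The tensor has at most $M^4$ entries, each the mean of a variable with variance $(MR_*)^{O(1)}$. By Chebyshev's inequality, the noisy sample mean approximates it within any prescribed inverse power of $M$, once $C_1$ and $C$ are large.

We use the stability of Jennrich's algorithm [6, Theorem 2.3], in the following form. Consider a sum of $m$ rank-one tensors of order three. Suppose that the first two factor matrices have $s_{\min}\ge M^{-O(1)}$, that the third factors span lines at pairwise angles at least $M^{-O(1)}$, and that all dimensions, norms and inverse norms are at most $M^{O(1)}$. Given the tensor up to error $\zeta M^{-O(1)}$, one can find its rank-one terms within $\zeta$, in polynomial time and with probability $0.99$.

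By (5) and regularity, this applies to the factors $\bar v_j^{\otimes k}$, $\bar v_j^{\otimes k}$ and $\lambda_ra_j\otimes\bar v_j$. For large $C_0$, we obtain vectors $\tilde v_j$ within $\mu/(4M)$ of the $\bar v_j$, up to equivalence.

For fixed $j$, the sets $\{x\in Z_j:|\psi(x)|\ge\kappa\}$ are unions of two half-spaces in the features $(1,x,s(x))$, intersected with $Z_j$. They form a class of VC dimension $O(D+m)$. By the $\epsilon$-net theorem [17], $\operatorname{poly}(M/\kappa)$ samples meet every such set of probability at least $\kappa$, for all $j$, with probability $0.99$. By Lemma 12 and scaling, any $\psi$ that is negligible on the samples in $Z_j$ then has negligible coefficients.

For each $j\in\{0,\dots,m\}$, select the samples with $\|x\|\le MR_*$ and $|\langle\tilde v_i,x\rangle|\ge\mu R_*/2$ for all $i\ne j$. They include all samples in $Z_j$. On them, every neuron $i\ne j$ is saturated and its sign is known.

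For $j=0$, regress $\tilde f$ on $(1,x,s(x))$ by least squares. By Lemma 4, the fitted and true functions differ negligibly on the selected samples. Hence $b$, $B$ and all $a_i$ are obtained with negligible error.

For $j\ge1$, subtract the known terms from $\tilde f$ and take the coefficient along $\hat a_j$. By Lemma 4, this gives $\hat h(x)=\sigma(\langle v_j,x\rangle+\theta_j(x))$ up to a negligible error. Keep the samples with $|\hat h|\le1/10$, which still include those in $Z_j$. Regressing $\sigma^{-1}(\hat h)$ on $(1,x,(s_i)_{i\ne j})$ gives $\tau_j$, $v_j$ and all $c_{ji}$ with negligible error. Finally, threshold the couplings as before. ∎

## 6 Identification of normalized ReLU networks

Normalization also makes the residual branches bounded. Consider

$$
x_\ell=x_{\ell-1}+\Phi_\ell\Big(\frac{x_{\ell-1}}{\|x_{\ell-1}\|}\Big),\qquad \Phi_\ell(u)=\sum_{j\in I_\ell}a_j\langle w_j,u\rangle_+,\qquad f(x_0)=x_L . \tag{7}
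$$

This is the feedforward block of the transformer in [22], with the normalization gains absorbed into the weights. By homogeneity we take $\|w_j\|=1$. For $i\in I_\ell$, define

$$
q_i=\big(\langle w_j,a_i\rangle\,\Pi_{w_j}w_i\big)_{j\in I_{\ell+1}}\quad\text{if }\ell<L,\qquad q_i=a_i\otimes w_i\quad\text{if }\ell=L .
$$

These vectors serve only to distinguish $w_i$ from $-w_i$.

**Theorem 13.** *Let the $w_j$ satisfy (R3), and let $1/K\le\|a_j\|\le K$. Suppose that $|\langle w_j,a_i\rangle|\ge1/K$ whenever $i$ lies in an earlier layer than $j$, and that $s_{\min}((q_i)_{i\in I_\ell})\ge1/K$ for every $\ell$. There is an absolute constant $C$ such that, for $\varepsilon\in(0,1)$ and $\eta\le(\varepsilon/M)^C$, the layers of (7) can be found exactly and all weights within $\varepsilon$. This takes $M^{O(1)}$ queries and time, and succeeds with probability at least $1-1/M$.*

*Proof.* We may assume $\eta=(\varepsilon/M)^C$. Lemmas 8 and 10 use only the norms of the weights, (R3), and the smallness of the errors. We apply them to the $w_j$ with $T=1$.

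**Expansion at infinity.** Write $\Phi_{<\ell}=\sum_{k<\ell}\Phi_k$ and $\Phi=\sum_\ell\Phi_\ell$. Let $x_0=\rho u$, with $\|u\|=1$ and $\rho\ge4M^2$. Then $\|x_\ell-\rho u\|\le M^2$, so every normalized state is within $2M^2/\rho$ of $u$. The Lipschitz constants of the $\Phi_\ell$ sum to at most $M^2$. Hence

$$
x_{\ell-1}=\rho u+\Phi_{<\ell}(u)+O(M^4/\rho),\qquad \frac{x_{\ell-1}}{\|x_{\ell-1}\|}=u+\frac{\Pi_u\Phi_{<\ell}(u)}\rho+O(M^4/\rho^2).
$$

Let $\ell(j)$ be the layer of $j$. If all $|\langle w_j,u\rangle|>2M^2/\rho$, no ReLU changes state between $u$ and the normalized states. In that case

$$
f(\rho u)-\rho u=\Phi(u)+\frac{\Gamma(u)}\rho+O(M^6/\rho^2),\qquad \Gamma(u)=\sum_{j:\,\langle w_j,u\rangle>0}a_j\big\langle w_j,\Pi_u\Phi_{<\ell(j)}(u)\big\rangle .
$$

Take $\rho=\eta^{-1/2}$. One query gives $\Phi(u)$, for every $u$. Queries at $\rho u$ and $2\rho u$ give $\Gamma(u)$ under the stated margin condition. Both errors are $O(M^6\sqrt\eta)$. Since $\Phi$ is positively homogeneous, we can also evaluate it off the sphere.

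**Weight recovery.** Compute the Jacobian of $\Phi$ by unit forward differences at all vertices of a polygon satisfying Lemma 8. Across the edge that isolates $j$, the Jacobian jumps by $a_jv_j^\top$. Here $v_j=\chi_jw_j$, with the sign $\chi_j$ chosen so that $\langle v_j,\cdot\rangle$ is positive at the end of the edge. There are no other jumps. We thus obtain all $a_j$ and $v_j$ within $M^{O(1)}\sqrt\eta$. This step is the gradient method of [21].

**Weight assignment.** Put $h=\eta^{1/4}$ and $\vartheta_j=\langle v_j,\Phi_{<\ell(j)}\rangle$, that is,

$$
\vartheta_j(x)=\frac12\sum_{i:\,\ell(i)<\ell(j)}\langle v_j,a_i\rangle\big(|\langle v_i,x\rangle|+\chi_i\langle v_i,x\rangle\big). \tag{8}
$$

Let $u\perp\hat v_j$ be a unit vector with $|\langle v_i,u\rangle|\ge4h$ for all $i\ne j$. Let $u^\pm$ be the normalizations of $u\pm h\hat v_j$. They satisfy the margin condition, and only neuron $j$ changes state between them. The other terms of $\Gamma$ change by $O(M^4h)$ in total, and $\Pi_uw_j=w_j+O(h)$. Therefore

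$$
\Gamma(u^+)-\Gamma(u^-)=a_j\vartheta_j(u)+O(M^4h).
$$

So we can evaluate $\vartheta_j$ within $M^{O(1)}h$ at such points and at their positive multiples of norm at most $M^{O(1)}$.

Take $y$ and $d_i$ as in Lemma 10, and put $\phi(t)=\vartheta_j(y+td_i)$. The points with $t\in\{\pm H,\pm2H\}$ are admissible. Among the terms of (8), only that of $i$ can have a kink between them. Up to an error $M^{O(1)}h$,

$$
\phi(2H)-\phi(H)-\phi(-H)+\phi(-2H)=\begin{cases}H\langle v_j,a_i\rangle,&\ell(i)<\ell(j),\\0,&\text{otherwise.}\end{cases}
$$

This decides the order of every pair of neurons, and hence the layers.

**Signs.** Suppose the $\chi_i$ are known in all layers before $\ell$, where $\ell<L$. For each $j\in I_{\ell+1}$, compute the gradient of $\vartheta_j$ along $\hat v_j^\perp$ by unit differences at one of the points $y+2Hd_i$. Subtracting the known terms of (8) gives

$$
\sum_{i\in I_\ell}\chi_i\langle v_j,a_i\rangle\,\Pi_{v_j}v_i,\qquad j\in I_{\ell+1},
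$$

within $M^{O(1)}h$. Up to signs of rows and columns, the matrix of this linear system in the $\chi_i$ has columns $q_i$. Least squares and rounding therefore give the $\chi_i$ exactly, and no error is passed to the next layer.

For the last layer, the Jacobian of $\Phi$ at a clear point gives $\sum_{i\in I_L}\chi_ia_iv_i^\top$ in the same way. Finally, set $w_i=\chi_iv_i$. ∎

**Remark.** Suppose that $D\ge3$ and that all layers have the same width $n\le D(D-1)$. After a Gaussian perturbation as in Corollary 6, followed by normalization of the $w_j$, the hypotheses hold with polynomial $K$, at any depth.

Only the condition on the $q_i$ needs a further argument. Choose $k=\lceil n/(D-1)\rceil$ neurons $j$ of the next layer. Since $k\le D$, their weights have inverse-polynomial $s_{\min}$ with high probability. The space $\bigoplus_jw_j^\perp$ has dimension at least $n$. It therefore contains a unit vector $(\nu_j)$, independent of $(a_i,w_i)$, that is orthogonal to the $q_{i'}$ of the other $n-1$ neurons. Its inner product with $q_i$ is $a_i^\top(\sum_jw_j\nu_j^\top)w_i$. The matrix in the middle has inverse-polynomial norm, so the Gaussian small-ball bound applies, first in $w_i$ and then in $a_i$. For the last layer, use a unit normal in $\mathbb R^{D\times D}$.

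## 7 Lower bounds

The first bound uses a hidden-bump construction of the kind found in [5, 15].

**Proposition 14.** *Let $\sigma=\tanh$, $D\ge3$, $\gamma\ge4$ and $\eta=2e^{-\gamma/2}$. In each of the following settings, identification within $1/4$ with probability $1/2$ requires at least $2^{D-1}-1$ queries:*

(a) *$\gamma D$-regular networks with two layers and $D+1$ neurons, when queries have norm at most $\gamma/4$;*

(b) *feedforward tanh networks of widths $D,D,1$ with parameters bounded by $\gamma D$, with unrestricted queries.*

*Proof.* For $s\in\{\pm1\}^D$, let $z_i=x_i$ for $1\le i\le D$, and let

$$
z_0=\langle v_0,x\rangle+\gamma\Big(\sum_{i=1}^Ds_i\tanh x_i-D+\tfrac12\Big).
$$

For (a), take $v_0=D^{-1/2}(1,\dots,1)$ and $f=\sum_{i=0}^D\tanh z_i$. This network is $\gamma D$-regular. For (b), take $v_0=0$ and $f=\tanh z_0$. In both cases an accurate output determines $s$.

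At an admissible point outside the open orthant with signs $s$, we have $z_0\le-\gamma/4$. There the oracle may replace $\tanh z_0$ by $-1$, an answer that does not depend on $s$. Fix the random choices of the algorithm and follow its run on these answers. Its $N$ queries meet at most $N$ open orthants, and its output names one more. For uniformly random $s$, it succeeds with probability at most $(N+1)2^{-D}$. ∎

**Proposition 15.** *Let $f$ be as in Theorem 5(a), let $\varepsilon\le M^{-5}$, and let $\eta\le1$. Suppose that an algorithm with $N$ queries identifies within $\varepsilon$, with probability $1/2$, every network obtained from $f$ by changing the entries of the $w_j$ by at most $M^{-4}$. Then*

$$
pN\log(M^4/\eta)\ge mD\log\frac1{3M^4\varepsilon}-1 .
$$

*In particular, $N=\Omega(mD/p)$ whenever $\eta\ge\varepsilon^{O(1)}$.*

*Proof.* Let the entries of the $w_j$ range over a grid of mesh $3\varepsilon$. This gives at least $(3M^4\varepsilon)^{-mD}$ networks, all of them $2K$-regular and layered. By (R3), no output is within $\varepsilon$ of two of them, even up to equivalence.

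Let the oracle round $f(x)-Bx$ to a grid of mesh $\eta/\sqrt p$ and add $Bx$ back. A query then has at most $(M^4/\eta)^p$ possible answers. For some choice of its randomness, the algorithm succeeds on half of the networks, and each of these needs its own sequence of answers. ∎

## 8 Conclusion and outlook

With skip connections, every neuron of a regular sigmoidal network can be observed on its own at large inputs, and every coupling can be read where two slabs cross. The cost of identification is therefore polynomial in the size of the network, at any depth. For this class, Theorem 5 solves the problems left open in [12]: finding the architecture, assigning neurons to layers, and recovering scalings and shifts. We have not optimized the exponents or tested the pipeline numerically.

Several questions remain.

- The nearly minimal query count uses adaptivity. We do not know whether $P$ samples, up to logarithmic factors, suffice when they are fixed in advance.
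- Theorem 13 uses the kinks of the ReLU. For normalized networks with smooth activations or attention, the expansion at infinity still leads to a shallow problem, but that problem and the subsequent ordering need a different analysis.
- Residual networks with unbounded activations and no normalization are not covered, because their branches remain comparable to the skip path at every scale.
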